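# Convergence Speed of Minor Component Analysis From Neuron Outputs Alone: Nearly Matching Bounds for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Neural algorithms for minor component analysis (MCA) read the whole input vector at every step, but the analog and hybrid arrays of 5G deliver only the outputs of a few adjustable linear neurons. We determine how fast any algorithm can learn from such outputs. Let the inputs be independent, real, zero-mean Gaussian vectors of dimension $m$ whose correlation matrix has eigenvalues in $[1,\kappa]$, with $m$ and $\kappa$ above absolute constants. Let $n\le m/2$ outputs be observed per snapshot, and let $0<\epsilon\le1$. The worst-case number of snapshots needed to find a unit weight vector with output power within a factor $1+\epsilon$ of the minimum is

$$\frac{m^2}{n\epsilon^2}+\frac{m^3}{n^2}\ln\Big(1+\frac{n\kappa}{m\epsilon^2}\Big),$$

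up to a factor $O(\ln^2m)$. For fixed $\epsilon$ and $\kappa\ge m^2$, it is $m^3n^{-2}\ln\kappa$ up to a constant factor. The lower bound covers every adaptive algorithm and follows from a matrix Hardy inequality for the posterior Fisher information. A new two-stage algorithm attains the upper bound.

**INDEX TERMS** Minor component analysis (MCA), neural networks, hybrid beamforming, convergence speed, Fisher information, Hardy inequality.

## I. INTRODUCTION

An antenna array suppresses interference by finding a weight vector with small output power. Among unit vectors, the best choice is the minor component of the input correlation matrix $R$. The time available for training is short, so the main figure of merit is the number of snapshots needed to find it.

Many neural MCA algorithms have followed Oja's work [2]. Chen *et al.* [1] write them in the unified form

$$z(t)=\Theta^T(t)y(t),\qquad \Theta(t+1)=\Theta(t)-\mu\big[f(\Theta(t))z(t)y(t)-g(\Theta(t))\Theta(t)\big].\tag{1}$$

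Motivated by 5G signals, they use the deterministic discrete time method to study how the rule and the initial weight vector affect convergence speed, and they design a faster rule. However, (1) needs the input $y(t)$. A millimeter-wave receiver typically applies its weights in analog hardware and digitizes only $z(t)$ [3]. We therefore ask for the best speed that *any* rule, with *any* initial weights, can reach from the outputs alone.

Learning from output power has a long history. It includes perturbation methods [4], [5], blind null-space learning [6] and active channel sensing [7]. For the principal component, a quadratic dependence on the dimension is known in bandit models [8], [9]. Saad-Falcon *et al.* [10] establish it for two adaptive outputs per snapshot, which is the model closest to ours. Kotłowski and Neu [11] introduced an adversarial version, and Blanchard *et al.* [12] found its minimax regret up to logarithms. Azizyan *et al.* [13] obtained the rate $m^3/n^2$ for estimating all of $R$ from $n$ nonadaptive random projections per snapshot.

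The guarantees in [8]–[13] concern the scale of the largest eigenvalue. MCA must resolve the smallest one, which may be $\kappa$ times lower. At a fixed relative eigenvalue gap, we know of no earlier lower bound for adaptively learning one eigenvector of a stationary Gaussian source that exceeds $m^2$ polynomially or grows with $\kappa$.

Under the assumptions in the abstract, we prove that the optimal number of snapshots $N^*$ satisfies

$$c\,\Psi(\epsilon)\le N^*\le C\,\Psi\Big(\frac{\epsilon}{\ln m}\Big),\qquad \Psi(\epsilon)=\frac{m^2}{n\epsilon^2}+\frac{m^3}{n^2}\ln\Big(1+\frac{n\kappa}{m\epsilon^2}\Big).\tag{2}$$

The two sides differ by at most a factor $O(\ln^2m)$. For a single neuron and fixed accuracy, the cost grows like $m^2\kappa$ until $\kappa$ reaches $m$, and like $m^3\ln(1+\kappa/m)$ afterward, up to that factor. With the full input, $O(m)$ snapshots suffice for every $\kappa$.

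There are two further consequences.

1. MCA is harder than principal component analysis (PCA) in this model. With a factor-two eigenvalue gap and a known scale, a fixed direction cosine costs $O(m^2n^{-1}\ln^2m)$ snapshots for PCA, whatever $\kappa$ is. For MCA with $\kappa\ge m^2$, it costs at least a constant times $m^3n^{-2}\ln\kappa$, even from a good initial weight vector.
2. A fully digital array learns a minimum variance beamformer to within 3 dB from about $2m$ snapshots [14]. With $n\le m/2$ outputs and $\kappa\ge m^2$, the worst-case number has order $m^3n^{-2}\ln\kappa$.

The lower bound uses the additivity of Fisher information behind the van Trees inequality [15], and a log-determinant potential familiar from linear bandits [16]. The van Trees inequality bounds a mean squared error from below. Here the information in a snapshot depends on the *inverse* of a squared error, and we control it with a Hardy inequality. The divergence calculation involved is the one that appears in matrix shrinkage estimation [17]. Our algorithm combines recursive preconditioning, as in [18], with a noisy power iteration [19] analyzed through its norm, as in [20].

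Section II proves the lower bound. Section III compares PCA and MCA. Section IV gives the new algorithm, and Section V concludes.

## II. ANALYSIS OF THE ATTAINABLE CONVERGENCE SPEED

Let $y(0),y(1),\ldots$ be independent $\mathcal N(0,R)$ vectors in $\mathbb R^m$. The eigenvalues of $R$ are $\sigma_1\ge\cdots\ge\sigma_m>0$, with unit eigenvectors $a_1,\ldots,a_m$. At time $t$, an algorithm chooses $\Theta(t)\in\mathbb R^{m\times n}$ and observes only

$$z(t)=\Theta^T(t)y(t)\in\mathbb R^n.$$

The choice may be any measurable function of earlier outputs and a random seed. Memory and computation are unrestricted.

Call a unit vector $w$ *$\epsilon$-minor* if $w^TRw\le(1+\epsilon)\sigma_m$. Let $\mathcal R_\kappa=\{R:I\preceq R\preceq\kappa I\}$. We define $N^*$ as the least number of snapshots with which some algorithm returns an $\epsilon$-minor vector with probability at least $2/3$ for every $R\in\mathcal R_\kappa$.

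Throughout, $0<\epsilon\le1$, $m\ge m_0$ and $\kappa\ge\kappa_0$, where $m_0,\kappa_0$ are large absolute constants. The letters $c,C$ denote positive absolute constants. Matrix norms are operator norms.

### A. A FAMILY OF HARD INPUTS

Fix an integer $r$, the number of interferers, with $n+2\le r\le3m/4$. Put

$$k=m-r-1,\quad d=r-n-1,\quad \eta=\frac1{3000},\quad h=\frac{\epsilon}{\epsilon+\eta},\quad \gamma=\frac{\eta\kappa}{8}.$$

Then $k\ge m/5$, $\gamma\ge1$, $1-h\ge\eta/2$ and $\epsilon(1-h)=\eta h$.

For $w=(w_1,w_2,w_3)\in\mathbb R^r\times\mathbb R^k\times\mathbb R$, define $R$ by

$$w^TRw=\|w\|^2+\gamma\|w_1+Fw_2\|^2-2hw_3\,\phi^Tw_2.\tag{3}$$

The entries of $F\in\mathbb R^{r\times k}$ are independent $\mathcal N(0,\eta/(9m))$ variables. Independently, $\phi$ has density proportional to $(1-\|\phi\|^2)^2$ on the unit ball of $\mathbb R^k$. We always have $R\succeq(1-h)I$.

The minor component reveals $\phi$. To probe $\phi$ accurately in a direction $w_2$, an algorithm must either average out the interference or cancel it by learning $Fw_2$.

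Let $\mathcal T$ be the event that $\|F\|^2\le\eta$ and $\|\phi\|^2\ge1-\eta/2$. The standard Gaussian norm bound gives $P(\|F\|^2>\eta)\le e^{-m/2}$. Also $\|\phi\|^2$ has the Beta$(k/2,3)$ law, so $E[1-\|\phi\|^2]=6/(k+6)$. Hence $P(\mathcal T)\ge0.9$.

**Lemma 1:** On $\mathcal T$, the following statements hold.

(i) $R/(1-h)\in\mathcal R_\kappa$, and
$$1-h\le\sigma_m\le1-h+h\eta,\qquad \sigma_{m-1}\ge1,\qquad 1+\gamma\le\sigma_1\le2+2\gamma.$$
The last coordinate of $a_m$ has absolute value at least $2/3$.

(ii) If a unit vector $w$ is $\epsilon$-minor, or if $\sin\angle(w,a_m)\le\eta$, then $\hat\phi=2w_3w_2$ satisfies
$$\|\hat\phi-\phi\|^2\le9\eta.\tag{4}$$

(iii) If $\epsilon=1$, $w_3=1$ and $w^TRw\le2\min_{v_3=1}v^TRv$, then $\hat\phi=w_2/h$ satisfies (4).

*Proof:* The vector $v=(-F\phi,\phi,1)$ has $\|v\|^2\le2+\eta$ and $v^TRv=\|v\|^2-2h\|\phi\|^2$. This gives the upper bound on $\sigma_m$. Restricting (3) to $w_3=0$ gives $\sigma_{m-1}\ge1$. The bounds on $\sigma_1$ follow directly from (3), and $(2+2\gamma)/(1-h)\le8\gamma/\eta=\kappa$.

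For unit $w$, write $L(w)=2w_3\phi^Tw_2$, so that $w^TRw\ge1-hL(w)$. Thus $L(a_m)\ge1-\eta$. Since $L(w)\le2|w_3|(1-w_3^2)^{1/2}$, the last claim of (i) follows.

If $w$ is $\epsilon$-minor, then
$$1-hL(w)\le(1+\epsilon)(1-h+h\eta)\le1-h+3h\eta.$$
If instead $\sin\angle(w,a_m)\le\eta$, then $|L(w)-L(a_m)|\le2\eta$, because $L$ is a quadratic form of norm at most one. In both cases $\hat\phi^T\phi=L(w)\ge1-3\eta$. Both vectors have norm at most one, so (ii) holds.

For (iii), we have $h=1/(1+\eta)$ and $v^TRv\le4\eta$. Therefore $\|w_2-h\phi\|^2\le w^TRw\le8\eta$, which implies (4). ∎

### B. GROWTH OF THE FISHER INFORMATION

By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that $\Theta(t)$ has rank $n$, since enlarging its column space loses no information.

Split the rows of $\Theta(t)$ into blocks $\Theta_1,\Theta_2,\theta_3^T$ as in (3), and put $X=\Theta_1+F\Theta_2$. Given $F$, $\phi$ and the past, $z(t)$ is Gaussian with covariance

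$$\begin{aligned}Q&=\Theta^T\Theta+\gamma X^TX-h(\theta_3\phi^T\Theta_2+\Theta_2^T\phi\theta_3^T)\\&\succeq(1-h)\Theta^T\Theta+\gamma X^TX.\end{aligned}\tag{5}$$

Let $E_t$ denote expectation given $z(0),\ldots,z(t-1)$, and let $\pi_t(F,\phi)$ be the corresponding posterior density. Define the $k\times k$ matrices

$$\begin{aligned}J_t&=E_t\big[(\nabla_F\ln\pi_t)^T\,\nabla_F\ln\pi_t\big],\\ K_t&=E_t\big[\nabla_\phi\ln\pi_t\,(\nabla_\phi\ln\pi_t)^T\big],\\ U_t&=\gamma\,\Theta_2\,E_t[Q^{-1}]\,\Theta_2^T.\end{aligned}$$

The first two measure what is known about $F$ and $\phi$. The third has rank at most $n$ and measures how deeply the current weights cancel the interference. Direct integration gives

$$J_0=j_0I,\quad j_0=\frac{9rm}{\eta},\qquad \operatorname{tr}K_0=E\frac{16\|\phi\|^2}{(1-\|\phi\|^2)^2}=2k(k+4).\tag{6}$$

For a fixed history, each likelihood factor is smooth and bounded, and its logarithmic gradient grows at most polynomially in $F$. The prior has Gaussian decay in $F$ and vanishes on $\|\phi\|=1$. These facts justify the integrations by parts below.

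**Lemma 2:** With $\alpha=2h^2/((1-h)\gamma n)$,
$$E_tJ_{t+1}\preceq J_t+2nU_t,\qquad E_tK_{t+1}\preceq K_t+\alpha nU_t.$$

*Proof:* By Bayes' rule, $\nabla\ln\pi_{t+1}$ equals $\nabla\ln\pi_t$ plus the score of $z(t)$. That score has mean zero given the past and $(F,\phi)$, so the cross terms vanish.

For a $\mathcal N(0,Q)$ observation and a perturbation $\dot Q=px^T+xp^T$, the variance of the score is

$$\tfrac12\operatorname{tr}\big[(Q^{-1}\dot Q)^2\big]\le2\,(x^TQ^{-1}x)(p^TQ^{-1}p).\tag{7}$$

Fix $b\in\mathbb R^k$, and put $p=\Theta_2^Tb$ and $x_i=X^Te_i$. Moving $F$ in the direction $e_ib^T$ gives $\dot Q=\gamma(px_i^T+x_ip^T)$. We sum (7) over $i\le r$ and use $\gamma\operatorname{tr}(Q^{-1}X^TX)\le n$, which follows from (5). The result is at most $2n\gamma\,p^TQ^{-1}p$.

Moving $\phi$ in the direction $b$ gives $\dot Q=-h(p\theta_3^T+\theta_3p^T)$. By (5), $\theta_3^TQ^{-1}\theta_3\le1/(1-h)$. The variance is therefore at most $2h^2p^TQ^{-1}p/(1-h)$. Applying $E_t$ proves both claims. ∎

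The next lemma is the key step. It shows that deep cancellation requires the information $J_t$ to be large already.

**Lemma 3:** For every history,
$$U_t\preceq J_t/d^2.\tag{8}$$
If a vector $\hat\phi$ and an orthogonal projector $\Pi$ of rank $j\ge3$ are determined by that history, then
$$E_t\|\Pi(\phi-\hat\phi)\|^{-2}\le\operatorname{tr}(\Pi K_t)/(j-2)^2.\tag{9}$$

*Proof:* Let $M=\big(X^TX+(1-h)\Theta^T\Theta/\gamma\big)^{-1}$. By (5), $\gamma Q^{-1}\preceq M$. Keep $b,p,x_i$ as above, and let $\partial_i$ be the derivative in $F$ along $e_ib^T$. Then
$$\partial_ix_i=p,\qquad \partial_iM=-M(px_i^T+x_ip^T)M.$$

The vector field $\xi=XMp$ has entries $\xi_i=x_i^TMp$ and satisfies $\|\xi\|^2\le p^TMp$. Its divergence is

$$\sum_{i=1}^r\partial_i\xi_i=\big(r-\operatorname{tr}(MX^TX)\big)\,p^TMp-\|\xi\|^2\ge d\,p^TMp.$$

Integration by parts and the Cauchy–Schwarz inequality give

$$d\,E_t[p^TMp]\le-E_t\big[\xi^T(\nabla_F\ln\pi_t)b\big]\le\big(E_t[p^TMp]\big)^{1/2}(b^TJ_tb)^{1/2}.$$

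Hence $b^TU_tb\le E_t[p^TMp]\le b^TJ_tb/d^2$, which is (8).

Inequality (9) is the classical Hardy inequality. To verify it, put $x=\Pi(\phi-\hat\phi)$. The field $x/(\|x\|^2+\delta)$ has divergence at least $(j-2)/(\|x\|^2+\delta)$. Repeat the last argument and let $\delta\downarrow0$. ∎

### C. LOWER BOUND FOR ALL ALGORITHMS

**Theorem 1:** Let $n+2\le r\le3m/4$. Suppose that

$$N\le c\left[\frac{m^2}{n\epsilon^2}+\frac{m(r-n-1)^2}{n^2}\ln\Big(1+\frac{n\kappa}{r\epsilon^2}\Big)\right]\tag{10}$$

for a small enough absolute constant $c$. Then, on the inputs (3), every estimator based on $N$ snapshots satisfies (4) with probability at most $1/5$. Consequently, $N^*$ exceeds the right side of (10). In particular, $N^*\ge c'\Psi(\epsilon)$ for $n\le m/2$, with an absolute constant $c'>0$.

*Proof:* We construct a projector $\Pi$, determined by the outputs, such that

$$P(\operatorname{rank}\Pi\ge k/2)\ge0.9,\qquad E\operatorname{tr}(\Pi K_N)\le2(\operatorname{tr}K_0+k^2).\tag{11}$$

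Put $x=n\kappa/(r\epsilon^2)$. By (10), one of two situations occurs.

*Situation 1:* $N\le2cm^2/(n\epsilon^2)$.

By (5), $\operatorname{tr}U_t\le\gamma n/(1-h)$. Lemma 2 gives
$$E\operatorname{tr}K_N\le\operatorname{tr}K_0+2\epsilon^2nN/\eta^2\le\operatorname{tr}K_0+k^2$$
for small $c$. Take $\Pi=I$.

*Situation 2:* $1\le N\le2c\,md^2n^{-2}\ln(1+x)$.

Define
$$\tau=\frac{n^2N}{kd^2},\quad \omega=\max\{1,1/\tau\},\quad V_t=n\sum_{s<t}U_s,\quad Z_t=j_0I+J_t+\omega V_t.$$

The matrix $V_{t+1}$ is known before $z(t)$ is observed. By (8) and $\operatorname{rank}U_t\le n$, we have $\operatorname{tr}(Z_t^{-1}U_t)\le n/d^2$. Concavity of $\ln\det$ and Lemma 2 yield

$$\begin{aligned}E_t\ln\det Z_{t+1}&\le\ln\det\big(Z_t+(2+\omega)nU_t\big)\\&\le\ln\det Z_t+3\omega n^2/d^2.\end{aligned}$$

Since $Z_0=2j_0I$ and $\omega\tau\ge1$, summation gives

$$E\ln\det(I+\omega V_N/j_0)\le k\ln2+3k\omega\tau\le4k\omega\tau.\tag{12}$$

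Let $\beta=(j_0/\omega)e^{80\omega\tau}$. Let $\Pi$ project onto the eigenvectors of $V_N$ with eigenvalues at most $\beta$. If $\operatorname{rank}\Pi<k/2$, the logarithm in (12) exceeds $40k\omega\tau$. By Markov's inequality, this has probability at most $0.1$.

It remains to bound the information about $\phi$ in this random subspace. The matrices $G_t=(I+V_t/\beta)^{-1}$ decrease with $t$, and $G_{t+1}$ is known before $z(t)$ is observed. Thus Lemma 2 gives

$$E_t\operatorname{tr}(G_{t+1}K_{t+1})\le\operatorname{tr}(G_tK_t)+\alpha\operatorname{tr}\big(G_{t+1}(V_{t+1}-V_t)\big).$$

By concavity, the last trace is at most
$$\beta\big[\ln\det(I+V_{t+1}/\beta)-\ln\det(I+V_t/\beta)\big].$$
We sum over $t$ and use $\beta\ge j_0/\omega$, (12) and $\omega\tau\le1+\tau$. This gives

$$E\operatorname{tr}(G_NK_N)\le\operatorname{tr}K_0+4k\,\alpha j_0\,\tau e^{80(1+\tau)}.\tag{13}$$

The definitions imply $\alpha j_0\le Ck/x$ and $\tau\le10c\ln(1+x)$. For $c\le1/1600$,
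$$\tau e^{80\tau}\le10c\,\sqrt{1+x}\,\ln(1+x)\le10cx.$$
The last term of (13) is therefore at most $k^2$ for small $c$. Since $\Pi\preceq2G_N$, (11) follows.

In either situation, we apply (9) on the event $\operatorname{rank}\Pi\ge k/2$. With (6) and (11), Markov's inequality gives

$$P\big(\|\hat\phi-\phi\|^2\le9\eta\big)\le0.1+9\eta\,\frac{2(3k^2+8k)}{(k/2-2)^2}\le\frac15.$$

Finally, suppose that an algorithm succeeds on $\mathcal R_\kappa$ with $N$ snapshots. Multiply the outputs by the known constant $(1-h)^{-1/2}$ and run it. By Lemma 1, (4) then holds with probability at least $0.9\cdot\frac23$, a contradiction. The choice $r=\lfloor3m/4\rfloor$ gives the last claim. ∎

## III. COMPARISON OF PCA AND MCA CONVERGENCE SPEEDS

### A. A NEURON TRAINED FROM OUTPUTS

Let $W$ be a known invertible matrix. Applying the weight $Wv$ to $y$ is the same as applying $v$ to $\tilde y=W^Ty$, whose correlation matrix is $A=W^TRW$. We first find a substitute for the Hebbian term in (1).

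**Lemma 4:** Suppose $A\preceq I$. For every $v$, at most four snapshots give a random vector $\hat g$ with
$$E\hat g=Av,\qquad \operatorname{Cov}\hat g\preceq\nu\,(v^TAv)\,I,\qquad \nu=18m/n.$$

*Proof:* If $v=0$, take $\hat g=0$. Otherwise put $\varrho=v^TAv$ and fix a unit vector $u$.

*Situation 1:* $n\ge2$.

Observe $v^T\tilde y$ and a uniformly random set of $n-1$ coordinates of $\tilde y$. Let $\Pi$ project onto these coordinates, put $p=(n-1)/m$, and set $\hat g=p^{-1}(v^T\tilde y)\Pi\tilde y$. This estimate is unbiased.

Two given coordinates are both selected with probability at most $p^2$. Hence
$$E_\Pi\big(p^{-1}u^T\Pi\tilde y\big)^2\le(u^T\tilde y)^2+p^{-1}\sum_iu_i^2\tilde y_i^2.$$
The Gaussian fourth-moment formula gives $E(u^T\hat g)^2\le3(1+p^{-1})\varrho\le\nu\varrho$.

*Situation 2:* $n=1$.

Take three outputs with weight $v$, and let $\tau^2$ be the sum of their squares. Then $E\tau^2=3\varrho$ and $E\tau^{-2}=1/\varrho$. Choose an index $i$ and a sign $\varsigma$ uniformly. Observe the output $z$ for the weight $v+\varsigma\tau e_i$, and set
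$$\hat g=\frac{m\varsigma z^2}{2\tau}\,e_i.$$
The conditional variance of $z$ is $\varrho+2\varsigma\tau(Av)_i+\tau^2A_{ii}\le2\varrho+2\tau^2$. Thus $E\hat g=Av$, and
$$E(u^T\hat g)^2\le3m\,E\big[(\varrho+\tau^2)^2/\tau^2\big]=18m\varrho.\qquad∎$$

**Lemma 5:** Let $H$ be symmetric with $\|H\|\le1$ and smallest eigenvalue $\lambda_0\le0$. Put $H_0=H-\lambda_0I$, and let $0<\Delta\le\zeta\le1$ and $\nu\ge1$. Suppose that, for any $v$, we can draw a fresh vector $\hat g$ with
$$E\hat g=Hv,\qquad \operatorname{Cov}\hat g\preceq\nu\,(v^TH_0v+\zeta\|v\|^2)\,I.$$
Then $O(m\nu\zeta\Delta^{-2}\ln^2m)$ draws give, with probability at least $3/4$, a vector $v\ne0$ such that $v^TH_0v\le\Delta\|v\|^2$. The procedure does not need $\lambda_0$.

*Proof:* Let $\delta=10^{-5}$, and let $c_0\le\delta$ be a small absolute constant. Set
$$\mu=\frac{c_0\Delta}{m\nu\zeta\ln m},\qquad T=\Big\lfloor\frac{\delta}{\mu^2m\nu\zeta}\Big\rfloor.$$
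Start from $v_0\sim\mathcal N(0,I/m)$ and iterate $v_{t+1}=v_t-\mu\hat g_t$. Return $v_t$ for a uniformly random $t<T$.

Put $x_t=v_t/(1-\mu\lambda_0)^t$ and $\mu'=\mu/(1-\mu\lambda_0)\in[\mu/2,\mu]$. Let $\rho_t=x_t^TH_0x_t/\|x_t\|^2$, with $\rho_t=0$ if $x_t=0$. Then
$$x_{t+1}=(I-\mu'H_0)x_t-\mu'\xi_t,$$
where $\xi_t$ has conditional mean zero and conditional covariance at most $\nu(\rho_t+\zeta)\|x_t\|^2I$. Since $\|H_0\|\le2$ and $\mu m\nu\le\delta$,

$$E\big[\|x_{t+1}\|^2\mid\text{past}\big]\le(1-\mu'\rho_t+\mu^2m\nu\zeta)\|x_t\|^2.\tag{14}$$

It follows that $E\|x_t\|^2\le2$ for $t\le T$, and that $\mu'\sum_{t<T}E[\rho_t\|x_t\|^2]\le2$.

Let $u$ be a unit null vector of $H_0$. Then $u^Tx_t$ is a martingale, and
$$E(u^Tx_T-u^Tx_0)^2\le2\mu\nu+2\mu^2\nu\zeta T\le4\delta/m.$$
Also $|u^Tx_0|\ge0.1/\sqrt m$ with probability at least $0.92$. By Chebyshev's inequality, $\|x_T\|^2\ge1/(400m)$ with probability at least $0.9$. On this event no iterate is zero, because zero is absorbing.

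By (14), the process $\|x_t\|^2\exp\big(\mu'\sum_{s<t}\rho_s-t\mu^2m\nu\zeta\big)$ is a nonnegative supermartingale. Hence $\|x_T\|^2\exp(\mu'\sum_{t<T}\rho_t)\le40$ with probability at least $0.95$.

On both events, $\mu'\sum_{t<T}\rho_t\le\ln(16000m)$. Since $\mu'T\ge\delta\ln m/(4c_0\Delta)$, at least nine tenths of the indices have $\rho_t\le\Delta$ when $c_0$ is small. The success probability is at least $0.85\cdot0.9>3/4$. ∎

### B. PRINCIPAL VERSUS MINOR COMPONENT

We now use direction cosine, the performance index of [1]. Say that an algorithm *finds* $a_j$ if, with probability at least $2/3$, its output has direction cosine at least $\sqrt{1-\eta^2}$ with $a_j$.

**Theorem 2:** Let $n\le m/2$.

(a) Suppose that $\sigma_1\ge2\sigma_2$ and that a number $\bar\sigma\in[\sigma_1,2\sigma_1]$ is given. Then $O(m^2n^{-1}\ln^2m)$ snapshots suffice to find $a_1$, for any eigenvalue spread.

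(b) Finding $a_m$ for all $R\in\mathcal R_\kappa$ with $\sigma_{m-1}\ge2\sigma_m$ requires at least $c\,m^3n^{-2}\ln(1+n\kappa/m)$ snapshots. This remains true if $\sigma_1$ and $\sigma_m$ are given within a factor two, together with an initial weight vector of direction cosine at least $2/3$.

*Proof:* For (a), take $W=\bar\sigma^{-1/2}I$. Apply Lemmas 4 and 5 with $H=-A$, $\zeta=1$ and $\Delta=\eta^2/4$. The top eigenvalue gap of $A$ is at least $1/4$, so the output satisfies $\sin^2\angle(v,a_1)\le\eta^2$.

For (b), use Theorem 1 and Lemma 1(ii) with $\epsilon=1$ and $r=\lfloor3m/4\rfloor$. Now $h\eta=1-h$. Lemma 1(i) therefore supplies the gap, the two eigenvalue estimates and the initial vector $e_m$. The estimates and $e_m$ do not depend on $(F,\phi)$, so they add no information. ∎

## IV. MCA ALGORITHM WITH NEAR-OPTIMAL CONVERGENCE

Section II suggests cancelling the interference only until averaging becomes cheaper. We choose the stopping level

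$$\lambda=\min\big\{\kappa,\max\{1,m\epsilon_1^2/n\}\big\},\qquad \epsilon_1=\epsilon/\ln m,\tag{15}$$

and write
$$A=W^TRW,\qquad B=W^TW,\qquad D=A+\lambda B.$$
Stage 1 adapts $W$ until $D$ is well conditioned. Stage 2 then runs the neuron

$$v_{t+1}=v_t-\mu\,[\hat g_t-sBv_t]\tag{16}$$

for a sequence of shifts $s$, with $\hat g_t$ from Lemma 4. If $\lambda=\kappa$, then $W$ is a multiple of $I$. In that case (16) is the unified form (1) with an estimated Hebbian term.

Stage 1 uses the following estimate.

**Lemma 6:** For $0<\delta\le1$, $O(m^3n^{-2}\delta^{-2})$ snapshots give a symmetric $\hat A$ such that $\|\hat A-A\|\le\delta\|A\|$ with probability at least $0.999$.

*Proof:* If $n\ge2$, split the coordinates into $O(m/n)$ blocks of size at most $n/2$. For each ordered pair of blocks $(i,j)$, average $\tilde y_i\tilde y_j^T$ over $S$ fresh snapshots. If $n=1$, use single coordinates as blocks and average $S$ copies of $(z_+^2-z_-^2)/4$, where $z_\pm$ is an output for the weight $e_i\pm e_j$.

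For fixed unit vectors $u,v$, the error $u^T(\hat A-A)v$ is a sum of independent centered variables. The $S$ terms from the pair $(i,j)$ have sub-exponential norm at most $C\|A\|\|u_i\|\|v_j\|/S$. Bernstein's inequality [21, Thm. 2.8.1] therefore gives
$$P\big(|u^T(\hat A-A)v|>\delta\|A\|/2\big)\le2e^{-cS\delta^2}.$$
The operator norm is at most twice the maximum over pairs from a $1/4$-net of $9^m$ points. Take $S=\lceil Cm/\delta^2\rceil$, apply a union bound, and symmetrize. ∎

*Stage 1.* Start with $W=I$, fix $\delta=1/25$, and repeat the following steps $\lceil\log_2(\kappa/\lambda)\rceil$ times.

1. Form $\hat D=\hat A+\lambda B$ using Lemma 6.
2. Obtain $\Lambda$ from $\hat D$ by raising every eigenvalue below $2\delta\|\hat D\|$ to that value.
3. Replace $W$ by $W\Lambda^{-1/2}$.

**Lemma 7:** For $R\in\mathcal R_\kappa$ and any $\lambda\in[1,\kappa]$, the final matrix $D$ has condition number at most $60$ with probability at least $0.9$.

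*Proof:* Let $\chi$ and $\chi'$ be the condition numbers of $D$ before and after a round. The matrix $\Lambda$ has condition number at most $1/(2\delta)$, so always $\chi'\le\chi/(2\delta)$.

Suppose that the estimate is accurate, and normalize $\|D\|=1$. The threshold in step 2 then lies in $[\delta,3\delta]$, and $\hat D\succeq-\delta I$. Hence
$$D\preceq\hat D+\delta I\preceq2\Lambda,\qquad \Lambda\preceq\hat D+4\delta I\preceq D+5\delta I\preceq(1+5\delta\chi)D.$$
In this case $\chi'\le2+10\delta\chi$.

Combining the two bounds gives $E[\chi'\mid\text{past}]\le2+\chi/2$. Initially $\chi\le2\kappa/\lambda$, so the final expectation is at most $6$. Markov's inequality completes the proof. ∎

**Theorem 3:** For $1\le n\le m$, we have $N^*\le C\,\Psi(\epsilon/\ln m)$.

*Proof:* Run Stage 1 with (15). A constant number of further snapshots estimates $D_{11}$ within a factor two, with probability $0.99$. After rescaling $W$, we have, with probability at least $0.89$,
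$$\delta_0I\preceq D\preceq I,\qquad \delta_0=120^{-2}.$$
Assume this from now on.

Put $b=\|B\|$, and let $u$ be the unit vector along $W^{-1}a_m$. We have $D\succeq(\sigma_m+\lambda)B$, with equality of the quadratic forms at $u$. Therefore

$$\frac{\delta_0}{\sigma_m+\lambda}\le u^TBu\le b\le\frac1{\sigma_m+\lambda}.\tag{17}$$

Let $\mathcal P(v)=v^TAv/v^TBv$. This is the output power of the unit weight $Wv/\|Wv\|$.

*Stage 2.* We maintain numbers $s_0,s_1$ and a stored vector $v$ such that

$$s_0\le\sigma_m\le\mathcal P(v)\le s_1.\tag{18}$$

Initially $s_0=0$, $s_1=1/b$, and $v$ is a top eigenvector of $B$. We stop when $s_1\le(1+\epsilon)s_0$ and return $Wv/\|Wv\|$, which is then $\epsilon$-minor.

Before stopping, put
$$\ell=s_1-s_0,\qquad q=\frac{s_1}{b\ell^2},\qquad q_*=\frac{8\lambda}{\delta_0\epsilon^2}.$$
We have $\ell\ge\epsilon s_1/2$. Together with (17), (18) and $\sigma_m,\lambda\ge1$, this gives $q\le q_*$. Let $j=\lceil C(1+\ln(q_*/q))\rceil$. One round consists of three steps.

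1. Run the procedure of Lemma 5 independently $j$ times, using (16) with $s=s_0+\ell/2$, $\zeta=s_1b$ and $\Delta=\delta_0b\ell/4$.
2. Estimate $\mathcal P$ for each nonzero candidate by averaging $\lceil Cjq\rceil$ squared outputs.
3. If some estimate is at most $s_0+5\ell/8$, store that candidate and set $s_1\leftarrow s_0+3\ell/4$. Otherwise set $s_0\leftarrow s_0+\ell/4$.

We check that (18) is preserved. Suppose first that $\sigma_m\le s_0+\ell/4$. The matrix $H=A-sB$ has norm at most one, and (17) gives $\lambda_0\le u^THu\le-\Delta$. Moreover $A=H+sB\preceq H_0+\zeta I$ and $\Delta\le\zeta\le1$. Lemmas 4 and 5 thus apply. Except with probability $4^{-j}$, some candidate has $v^THv\le0$, that is, $\mathcal P(v)\le s_0+\ell/2$.

Next, $q\ge s_1^2/\ell^2$. By the chi-square tail bound, all estimates in step 2 have relative error at most $\ell/(16s_1)$, except with probability $2je^{-j}$. Given this accuracy, a candidate with $\mathcal P\le s_0+\ell/2$ passes the test, and every candidate that passes has $\mathcal P\le s_0+3\ell/4$. So both updates in step 3 preserve (18). For large $C$, a round fails with conditional probability at most $q/(40q_*)$.

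Each round multiplies $\ell$ by $3/4$ and $s_1$ by at least $3/4$. Hence $q$ grows by a factor of at least $4/3$. Up to the first failure,
$$\sum q\le4q_*,\qquad \sum j^2q=O(q_*).$$
Stage 2 therefore fails with probability at most $0.1$. Each run in step 1 costs $O(q\,m^2n^{-1}\ln^2m)$ snapshots, so Stage 2 costs $O(m^2\lambda/(n\epsilon_1^2))$ in total.

Put $x=n\kappa/(m\epsilon_1^2)$. By (15),
$$\frac{m^2\lambda}{n\epsilon_1^2}\le\frac{m^2}{n\epsilon_1^2}+\frac{m^3}{n^2}\min\{x,1\}\le C\,\Psi(\epsilon_1).$$
Stage 1 has no rounds if $\lambda=\kappa$. Otherwise $1<\kappa/\lambda\le x$, and it has at most $2\log_2(1+x)$ rounds of $O(m^3/n^2)$ snapshots.

We abort if $q>q_*$ or if the budget $C\Psi(\epsilon_1)$ is exceeded, which can happen only after a failure. The success probability is at least $0.79$. ∎

Theorems 1 and 3 prove (2). For a large eigenvalue spread, the remaining logarithmic gap disappears.

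**Theorem 4:** Let $n\le m/2$ and $\kappa\ge m^2$. For each task below, the optimal number of snapshots for success probability $2/3$ on $\mathcal R_\kappa$ lies between two constant multiples of $m^3n^{-2}\ln\kappa$.

(a) Find an $\epsilon$-minor vector for a fixed $\epsilon\in(0,1]$. The upper constant may depend on $\epsilon$.

(b) Given a unit steering vector $e$, find $w$ with $e^Tw=1$ and $w^TRw\le2\min_{e^Tv=1}v^TRv$.

*Proof:* We have $\ln(1+n\kappa/m)\ge\frac12\ln\kappa$, so Theorem 1 gives the lower bound for (a). For (b), rotate the coordinates so that $e=e_m$, and combine Theorem 1 with Lemma 1(iii).

For the upper bounds, run Stage 1 with $\lambda=1$. Since $A\preceq D\preceq2A$, the condition number of $A$ is then at most $120$ with probability $0.9$. Apply Lemma 6 once more with $\delta=\epsilon/360$, and put $\hat R=W^{-T}\hat AW^{-1}$. With probability at least $0.89$,
$$(1-\epsilon/3)R\preceq\hat R\preceq(1+\epsilon/3)R.$$
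Minimizing $w^T\hat Rw$ over the unit sphere, or over the hyperplane $e^Tw=1$, then gives true power within a factor $1+\epsilon$ of the minimum. Take $\epsilon=1$ for (b). The total cost is $O(m^3n^{-2}(\ln\kappa+\epsilon^{-2}))$. ∎

## V. CONCLUSIONS

For independent real Gaussian inputs observed through $n\le m/2$ neurons, (2) determines the best worst-case convergence speed of MCA up to a factor $O(\ln^2m)$. For fixed accuracy and $\kappa\ge m^2$, the order is exactly $m^3n^{-2}\ln\kappa$. No choice of learning rule, learning rate or initial norm avoids this cost, although PCA does not pay it. When $\kappa\le m\epsilon^2/(n\ln^2m)$, restarted neurons of the unified form with an estimated Hebbian term already attain the upper bound. For larger spreads, it is attained after partial whitening.

We have not closed the logarithmic gap in (2), and we have not proved a matching upper bound for (10) when there are far fewer than $m$ interferers. The upper bounds assume unconstrained real weights and exact arithmetic. The lower bounds remain valid under any restriction on the weights.
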